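# A Short Proof of the Learning Guarantee for Human Robot Collaboration with Linear Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Wu, Hu and Lin on learning a Markov decision process (MDP) under a linear temporal logic (LTL) constraint. The theorem says that polynomially many samples yield a policy whose average cost over $T$ cycles is less than $3\epsilon$ above the optimum. We add a small constant to every observed transition frequency. The resulting model dominates the true one on every path, up to a factor close to one, and the cost bound follows in one line. It is $3\epsilon$ for the original estimator and $2\epsilon$ for the padded one. Two parts of the printed statement, the step count and the choice of $T$, are false if read literally. We give counterexamples, prove the theorem in the sense its original argument uses, and prove replacements for the literal readings.

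**Note to Practitioners.** When the possible outcomes of each action are known, padding their observed frequencies keeps rare events, such as robot faults, in the model and improves the guarantee. Waiting until every state has been sampled can take arbitrarily long. If the system can be restarted, such waiting is unnecessary.

## I. Introduction

### A. Background and Motivation

In repetitive assembly, tasks must be divided between a human and a robot while trust, fatigue and reliability change at random. Wu, Hu and Lin [1] model this by an MDP whose graph is known and whose probabilities are not. Their algorithm learns each accepting end component, plans for $T$ cycles in it, and keeps the best component. Their Theorem 1 bounds both the learning effort and the average cost per cycle (ACPC) of the result. Most of its proof is spent tracking how estimation errors accumulate along a path. That work can be avoided.

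### B. Relevant Work

Ding et al. [2] treat the ACPC problem for known models. The learning argument of [1] follows Kearns and Singh [3], Brafman and Tennenholtz [4], and Fu and Topcu [5]. It rests on a *simulation lemma*, which says that close models give close costs. In [1] this is proved by interpolating $DT$ hybrid processes, where $D$ bounds the cycle length, and splitting each path into a prefix, a transition and a suffix.

We know of no later proof of this particular theorem, but there are shorter simulation lemmas. They use a Bellman recursion, a stepwise coupling, or a recursion for the overlap of two distributions. Lobel and Parr [6] present the first and last of these. Related LTL guarantees [7], [8] also use simulation lemmas. Kalyanakrishnan et al. [9] instead analyze planning in an empirical model through trajectory trees.

Two earlier ideas are closest to ours. Ashok et al. [10] *subtract* a confidence width from the frequencies and carry the missing mass through upper and lower value iterations. Kearns and Singh [3] and Li et al. [11] compare path probabilities multiplicatively, after setting aside exceptional paths such as those containing rare transitions. We *add* the width and normalize, which is the classical smoothing of Laplace and Lidstone. Our observation is that this leaves no missing mass to track and no exceptional paths.

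### C. Contributions

- We prove [1, Theorem 1], with the two clarifications in Remark 1. The proof uses no hybrid processes, recursion, coupling or classification of paths. A single product of inequalities replaces the three lemmas of [1].
- We show that neither clarification can be omitted.
- We show that, with restarts, polynomially many transitions inside the components suffice for the $3\epsilon$ guarantee.

Sections II and III give the setting. Section IV contains the proofs, Section V the counterexamples, and Section VI concludes.

## II. Preliminaries

### A. Markov Decision Process

An MDP $\mathcal M$ has a finite state set $S$ with $N=|S|$, an initial state, a finite action set $A$, transition probabilities $P(s,a,s')$, state labels, and given costs $c(s,a)\in[0,R_{max}]$. Its *graph* consists of the sets $Post(s,a)=\{s':P(s,a,s')>0\}$. A *kernel on the graph* assigns to each available pair $(s,a)$ a probability distribution on $Post(s,a)$. Inequalities between kernels are entrywise.

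### B. Linear Temporal Logic

The specification $\phi=\square\diamondsuit\pi\wedge\varphi$ is represented by a deterministic Rabin automaton with state set $Q$ and $M$ accepting pairs. In the product MDP, action $a$ takes $(s,q)$ to $(s',q')$ with probability $P(s,a,s')$, where $q'$ is determined by $(s,q)$.

An *accepting maximal end component* (AMEC) is a maximal closed, strongly connected sub-MDP of the product that avoids the first set of some accepting pair and meets the second. AMECs for the same pair are disjoint, so their number $\kappa$ is at most $N|Q|M$. The AMECs, and policies that reach them almost surely, can be computed from the graph alone [12].

## III. Modeling and Problem Formulation

### A. Modeling

A *cycle* is the part of a path between consecutive visits to states labeled $\pi$. The hypotheses of [1] are as follows.

**Assumption 1.** The learner is given the graph of $\mathcal M$, but not $P$.

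**Assumption 2.** Inside an AMEC, every cycle ends within $D$ steps.

**Assumption 3.** Each AMEC $\mathcal C$ is reached almost surely by a memoryless policy $f_{\to\mathcal C}$. It is always entered at the same state $ent(\mathcal C)$, which is labeled $\pi$.

**Assumption 4.** In each AMEC, every deterministic memoryless policy has a single recurrent class.

Our proofs do not use Assumption 4.

A *candidate* $f$ is an AMEC $\mathcal C$ together with a deterministic memoryless policy in it. Put
$$H=DT,\qquad B=DR_{max}.$$
Let $\Omega_f$ be the finite set of $H$-step paths of the graph that start at $ent(\mathcal C)$ and follow $f$. Every such path $\omega$ completes at least $T$ cycles. Let $F(\omega)\in[0,B]$ be the cost of its first $T$ cycles divided by $T$.

Any kernel $P'$ on the graph gives a probability distribution on $\Omega_f$,
$$P'(\omega)=\prod_{t=0}^{H-1}P'(s_t,a_t,s_{t+1}),$$
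with expectation $E_f^{P'}$. The true $T$-cycle cost is $J(f)=E_f^P[F]$. In [1] it is written $J^{f,T}_{\mathcal P}(ent(\mathcal C))$.

### B. Problem Formulation

As in [1], let $J^*$ be the optimal infinite-horizon ACPC over all AMECs, attained by a candidate $g$. We call $T$ an *$\epsilon$-mixing cycle* if
$$J(g)<J^*+\epsilon. \tag{1}$$

**Problem 1.** Let $\epsilon>0$, $0<\delta<1$ and an $\epsilon$-mixing cycle $T$ be given. Learn a model in which every state of every AMEC is known. With probability at least $1-\delta$, its best candidate $f$ should satisfy $J(f)-J^*<3\epsilon$. The number of samples should be polynomial in $N,|A|,T,1/\epsilon,1/\delta$ and at most linear in $M$.

Theorem 1 of [1] asserts that Algorithm 1 below solves this problem. There, as here, the bound also depends on the task constants $D$ and $R_{max}$.

**Remark 1.** The printed statement needs two clarifications.

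1. It speaks of "steps". Problem 3 of [1] asks for sample complexity, and the proof bounds how many visits each state needs, but not the time between them. If every transition is counted, the claim is false (Example 1). We bound the samples polynomially, and the transitions with an explicit waiting-time factor.
2. It takes $T$ to be the largest, over the AMECs, of the first time at which the component's version of (1) holds. Its proof then uses (1) at $T$. With one AMEC this is automatic. With several, both (1) and the conclusion can fail (Example 2). We therefore take (1) as the definition. Remark 3 treats the literal one.

## IV. Task Assignment with Unknown Model

### A. Learning Every Component

Set
$$\rho=1+\frac{\epsilon}{B},\qquad \alpha=\frac{\ln\rho}{NH},\qquad m=\left\lceil\frac{\ln(2N^2|A|/\delta)}{2\alpha^2}\right\rceil,\qquad n=mN|A|.$$
Since $1/\ln\rho\le 1+B/\epsilon$,
$$n=O\!\left(N^3|A|\,T^2D^2\Big(1+\frac{DR_{max}}{\epsilon}\Big)^2\ln\frac{2N|A|}{\delta}\right). \tag{2}$$

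**Definition 1.** The *samples* of a pair $(s,a)$ are the outcomes of its first $m$ executions during exploration, whatever the automaton state. The pair is *known* once it has $m$ samples. A state of an AMEC is known once all its pairs in that AMEC are known. The *empirical kernel* $\hat P$ consists of the sample frequencies. The *padded kernel* is
$$\bar P(s,a,s')=\frac{\hat P(s,a,s')+\alpha}{1+\alpha\,|Post(s,a)|},\qquad s'\in Post(s,a).$$
Write $\hat J(f)=E_f^{\hat P}[F]$ and $\bar J(f)=E_f^{\bar P}[F]$.

For the analysis, draw $m$ independent outcomes for each pair in advance and reveal them as samples are taken. This leaves the law of the process unchanged. It also defines $\hat P$ and $\bar P$ on all pairs, although the learner sees only the known ones.

**Lemma 1.** *With probability at least $1-\delta/2$, we have $P\le\hat P+\alpha$.*

*Proof.* By Hoeffding's inequality [13], the mean of $m$ independent Bernoulli($p$) variables is below $p-\alpha$ with probability at most $e^{-2m\alpha^2}$. Sum over the at most $N^2|A|$ entries. ∎

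**Lemma 2.** *Let $P'$ be a kernel on the graph with $P'\le\hat P+\alpha$. For every candidate $f$ and every $G:\Omega_f\to[0,B]$,*
$$E_f^{P'}[G]\;\le\;\rho\,E_f^{\bar P}[G]\;\le\;E_f^{P'}[G]+\epsilon .$$

*Proof.* By Definition 1, $P'\le(1+N\alpha)\bar P\le e^{N\alpha}\bar P$. Multiplying along a path gives $P'(\omega)\le\rho\bar P(\omega)$. The weights $\rho\bar P(\omega)-P'(\omega)$ are therefore nonnegative, and they sum to $\rho-1=\epsilon/B$. The sum of $G$ against these weights lies in $[0,\epsilon]$. ∎

The following is the algorithm of [1], which leaves the exploration rule open.

> **Algorithm 1.**
> 1. Compute the AMECs and the policies $f_{\to\mathcal C}$ from the graph.
> 2. For each AMEC $\mathcal C$:
>    - restart and follow $f_{\to\mathcal C}$ to $ent(\mathcal C)$;
>    - explore inside $\mathcal C$ until all its states are known;
>    - find the candidate in $\mathcal C$ with the least estimated $T$-cycle cost.
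> 3. Return the one with the least estimated cost, together with its policy $f_{\to\mathcal C}$.

Let $\tau$ bound, given any past, the expected length of a trip to an entrance and the expected wait for the next sample during exploration. Any exploration rule with $\tau<\infty$ may be used.

For example, choose uniformly among the actions of $\mathcal C$. The state-action pairs of $\mathcal C$ then form a finite irreducible Markov chain, so $\tau$ can be taken finite and independent of $T$, $\epsilon$ and $\delta$. With a simulator that can execute any pair directly, every step is a sample and $\tau$ plays no role.

**Theorem 1.** *Suppose Assumptions 1–4 and (1) hold. Algorithm 1 stops almost surely, with every state of every AMEC known, after at most $n$ samples. With probability at least $1-\delta$, it makes at most $2\tau(n+\kappa)/\delta$ transitions in all, and its output $f$ satisfies*
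$$J(f)-J^*<\begin{cases}2\epsilon&\text{if it plans with }\bar P,\\ 3\epsilon&\text{if it plans with }\hat P\text{, as in [1].}\end{cases}$$

*Proof.* Each pair supplies at most $m$ samples, for a total of at most $n$. The run consists of $\kappa$ trips and at most $n$ waits, so its expected length is at most $\tau(n+\kappa)$. Hence it stops almost surely. By Markov's inequality, the transition bound fails with probability at most $\delta/2$.

Now suppose the event of Lemma 1 holds. Estimates of known pairs never change, so $f$ has the least estimated cost among all candidates. If the algorithm plans with $\bar P$, Lemma 2 with $P'=P$ gives
$$J(f)\le\rho\bar J(f)\le\rho\bar J(g)\le J(g)+\epsilon. \tag{3}$$
If it plans with $\hat P$, we also apply Lemma 2 with $P'=\hat P$:
$$J(f)\le\rho\bar J(f)\le\hat J(f)+\epsilon\le\hat J(g)+\epsilon\le\rho\bar J(g)+\epsilon\le J(g)+2\epsilon.$$
In both cases (1) completes the proof. ∎

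By (2), this solves Problem 1. The sample bound does not depend on $M$, and the transition bound is linear in $\kappa\le N|Q|M$.

**Remark 2.** States known in our sense also pass the test of [1, Definition 10]. That test is $k\sigma^2\le\epsilon/(NTR_{max}D^2)$, where $\sigma^2=\hat P(1-\hat P)/(m+1)$ and $k$ is the normal critical value for confidence $1-\delta$. Since $\sigma^2\le1/(4m)$ and $k\le\sqrt{2\ln(2/\delta)}$,
$$k\sigma^2\le k\sigma\le\alpha\le\frac{\epsilon}{NHB}=\frac{\epsilon}{NTR_{max}D^2}.$$

**Remark 3.** The proof works for any class of deterministic policies containing $g$, including policies with memory. It also handles the literal choice of $T$ in [1], which ensures (1) only at some horizon $t\le T$. In that case, let the planner minimize over both candidates and horizons $t\le T$. Each $t$-cycle average cost is a function $\Omega_f\to[0,B]$, so the same inequalities give the same bounds at the selected horizon.

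### B. Removing the Waiting Time

This subsection is not needed for Theorem 1. It shows that $\tau$ disappears if rarely reached states may remain unknown. We combine Lemma 2 with the optimistic exploration of R-max [4]. Let
$$\ell=\left\lceil\frac B\epsilon\ln\frac{2(n+1)}\delta\right\rceil.$$

> **Algorithm 2.** Repeat the following round.
> 1. Call a path *familiar* if all its pairs are known at the start of the round. Let $G=F$ on familiar paths and $G=0$ on the others.
> 2. Choose a candidate $f$ minimizing $E_f^{\bar P}[G]$. This uses only known pairs.
> 3. Perform $\ell$ trials. In each, restart, go to the entrance, and explore by following $f$ for $H$ steps.
> 4. If all $\ell$ paths are familiar, return $f$.

**Theorem 2.** *Under the hypotheses of Theorem 1, Algorithm 2 makes at most $(n+1)\ell H$ transitions, apart from trips to entrances. With probability at least $1-\delta$, its output satisfies $J(f)-J^*<3\epsilon$.*

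*Proof.* Every round that does not return takes a new sample, so there are at most $n+1$ rounds.

Given the history before a round, let $u$ be the true probability that a trial of the chosen candidate is unfamiliar. If $u>\epsilon/B$, the round returns with probability $(1-u)^\ell\le\delta/(2(n+1))$. Thus, with probability at least $1-\delta/2$, the last round has $u\le\epsilon/B$.

Suppose this and the event of Lemma 1 both hold. The chain (3), with $G$ in place of $F$, gives $E_f^P[G]\le E_g^P[G]+\epsilon$. Since $G\le F$,
$$J(f)\le E_f^P[G]+Bu\le E_g^P[G]+2\epsilon\le J(g)+2\epsilon<J^*+3\epsilon.\qquad∎$$

## V. Examples

In both examples $\phi=\square\diamondsuit\pi$, with its usual two-state automaton, and every state is labeled $\pi$. Assumptions 1–4 hold with $D=R_{max}=1$.

**Example 1 (counting every transition).** This uses the rare-transition device familiar from hardness results for learning LTL objectives [14], [15]. Take three states $\hat s,s_0,s_1$, one action, unit costs, and $p,r\in(0,1)$.

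- The initial state $\hat s$ moves to $s_0$.
- State $s_0$ moves to $s_1$ with probability $p$ and otherwise stays.
- State $s_1$ moves to $s_0$ with probability $r$ and otherwise stays.

The only AMEC is a copy of $\{s_0,s_1\}$, and $T=1$. Even with restarts, $s_1$ is visited within $t$ transitions with probability at most $tp$. Before that visit, nothing about $r$ has been observed. Making $s_1$ known with probability $1-\delta$ therefore requires $t\ge(1-\delta)/p$.

This is unbounded as $p\to0$, while all the parameters in Problem 1 stay fixed. So no algorithm that must travel to its samples meets the literal step bound of [1].

**Example 2 (the choice of $T$).** Let $\epsilon=1/10$. The initial state has two actions, which lead to two disjoint deterministic rings.

| Costs, starting at the entrance | ACPC | First horizon with cost below ACPC $+\,\epsilon$ | Two-cycle cost |
|---|---|---|---|
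| $0,1,0,0,0,0,0,0,0,0$ | $1/10$ | $1$ | $1/2$ |
| $1,\ 1/2$ | $3/4$ | $2$ | $3/4$ |

The literal definition in [1] gives $T=2$. Here $J^*=1/10$, so every candidate has $J(f)\ge1/2=J^*+4\epsilon$. Without (1), the conclusion fails even when the model is known exactly.

## VI. Conclusion

Padding the observed frequencies turns a one-sided statistical estimate into an inequality that holds on every path. Summing that inequality proves the guarantee of Wu, Hu and Lin for their estimator and improves it for the padded one. Every component can be learned from polynomially many samples, although reaching those samples can take arbitrarily long. With restarts, polynomially many transitions inside the components suffice to find a near-optimal policy.
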